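# $\mathcal H^\infty$ Controller Design for a Two-Delay Plant with Infinitely Many Unstable Poles and Zeros: Rotation Numbers and Singular FIR Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew Toeplitz approach yields optimal $\mathcal H^\infty$ controllers for time delay plants with finitely many unstable poles or finitely many unstable zeros. This paper solves the sensitivity minimization problem, with constant weights, for the simplest plants having neither property. These are $(e^{-hs}-\alpha)/(e^{-\tau s}-\beta)$, where $0<\alpha,\beta<1$ and the poles and zeros lie on different vertical lines. The optimal cost is determined by the rotation number of an explicit circle map. On each side of the value of $\tau/h$ where the two lines meet, the cost is strictly monotone in $\tau/h$, jumps at every rational value, and varies only by these jumps. The optimal controller is unique and is a ratio of two finite impulse response (FIR) filters. For irrational $\tau/h$, their impulse responses are singular continuous measures and the controller is not a ratio of quasi-polynomials.

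## 1. Introduction

Optimal $\mathcal H^\infty$ controllers for dead-time systems were found by Foias et al. (1986) and Zhou and Khargonekar (1987). Meinsma and Zwart (2000) identified the FIR blocks in $\mathcal H^\infty$ controllers for such systems. The skew Toeplitz method of Foias et al. (1996) and Toker and Özbay (1995) covers infinite dimensional plants with finitely many unstable poles. Gümüşsoy and Özbay (2004) treated the dual case of finitely many unstable zeros.

Gümüşsoy and Özbay (2006) applied this method to plants $R/T$ with commensurate delays; see also Gumussoy (2012). They call a delay system an $F$-system if it has finitely many unstable zeros, and an $I$-system if its conjugate (time reversal) does. For IF, FI and FF plants, their optimal controller consists of finitely many delays, rational blocks and FIR filters. The fourth type, II, is outside the method. For incommensurate delays, Rodman et al. (1998, 2001) solve suboptimal almost periodic problems, with conditions stated in terms of infinite dimensional Toeplitz and Hankel operators.

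We ask what becomes of the optimal cost and the FIR blocks for an II plant whose delays are free to vary. We answer this for the two-delay plants (1) below, with constant weights:

* Theorem 3.1 computes the cost from a rotation number.
* Theorem 3.2 shows that the cost is a pure jump function of the delay ratio, even though the controller is redesigned for each ratio.
* Theorem 3.3 gives the unique optimal controller. For irrational ratios, its FIR blocks contain neither impulses nor an absolutely continuous part.

To our knowledge, no exact solution has been published for an II plant with incommensurate delays.

Several ideas come from other fields. Our quadratic form is that of a Sturmian Jacobi operator. For Sturmian Schrödinger operators, discontinuity of the spectrum at rational frequencies is due to Bellissard et al. (1991); see Beckus et al. (2024) for a refined description. Continued fractions also occur in almost periodic factorization (Böttcher et al., 2002).

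Our circle map has one break point. For additive families of such maps, Khanin and Vul (1991) showed that almost every parameter gives a rational rotation number. We prove the analogous fact for our family directly. Measures like the one in Lemma 2.5 were studied by Douady and Yoccoz (1999) and Conze and Guivarc'h (2000). Dzhalilov and Khanin (1998) proved that the invariant measure of a map with one break is singular. We need a different statement, namely that our measure is singular with respect to the invariant one.

## 2. Preliminary Definitions and Results

We consider the plant
$$P(s)=\frac{R(s)}{T(s)}=\frac{e^{-hs}-\alpha}{e^{-\tau s}-\beta}\tag{1}$$
under the following assumptions:

* **A.1** $h,\tau>0$ and $0<\alpha,\beta<1$;
* **A.2** $\theta:=\tau/h$ differs from $\theta_*:=\ln\beta/\ln\alpha$.

Both $R$ and $T$ are $I$-systems. The zeros of each lie on a vertical line in the open right half plane $\mathbb C_+$, and A.2 says that these lines are different. We scale time so that $h=1$ and $\tau=\theta$. The functions
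$$m_n=\frac{R}{1-\alpha e^{-s}},\qquad m_d=\frac{T}{1-\beta e^{-\theta s}}$$
are Blaschke products with simple zeros.

A quotient $C$ of $\mathcal H^\infty$ functions stabilizes $P$ if $S=(1+PC)^{-1}$, $PS$ and $CS$ belong to $\mathcal H^\infty$. Equivalently, $S\in\mathcal H^\infty$, $S=0$ at the zeros of $T$, and $S=1$ at the zeros of $R$. We call such an $S$ *admissible*. For fixed $\alpha,\beta$, define
$$\Gamma=\Gamma(\theta)=\inf\{\|S\|_\infty: S\text{ admissible}\}.$$
When finite, the infimum is attained by Montel's theorem, and it exceeds $1$ by the maximum principle.

For $\gamma>1$, the map $S\mapsto\gamma^2(1-S)/(\gamma^2-S)$ preserves the disc $|S|\le\gamma$ and exchanges $0$ and $1$. Hence $P$ and $1/P$ have the same cost, and
$$C\text{ is optimal for }P\iff(1-\Gamma^{-2})/C\text{ is optimal for }1/P.\tag{2}$$
Inversion replaces $(\alpha,\beta,\theta)$ by $(\beta,\alpha,1/\theta)$. Therefore **we assume from now on that $0<\theta<\theta_*$**, that is, $\alpha^\theta>\beta$.

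We identify $[0,1)$ with the circle. For $t\in[0,1)$, put
$$k(t)=\lfloor t+\theta\rfloor,\qquad\sigma t=t+\theta-k(t),\qquad k_n=k(\sigma^n0)=\lfloor(n+1)\theta\rfloor-\lfloor n\theta\rfloor.$$
Fractions $p/q$ are always in lowest terms.

### 2.1 A Quadratic Form for the Optimal Cost

Let $\mathcal K$ be the space of locally square integrable functions on $\mathbb R$ with $f(t+1)=\alpha f(t)$, normed by $L^2(0,1)$. Define
$$Uf(t)=f(t+\theta),\qquad L_\ell f(s)=\int_0^\ell e^{-s(\ell-t)}f(t)\,dt.$$
A change of variable gives
$$L_1Uf=e^{-\theta s}L_1f-R\,L_\theta f.\tag{3}$$
For $\gamma>1$, set
$$E(\xi,\eta)=\gamma^2|\eta-\beta\xi|^2-|\xi-\beta\eta|^2,\qquad Q_\gamma(f)=\int_0^1E\big(f(t),f(t+\theta)\big)\,dt.$$

**Lemma 2.1.** *The operator $U$ is a contraction, $U-\beta$ is invertible, and $\Gamma=\|(1-\beta U)(U-\beta)^{-1}\|$. Thus $Q_\gamma\ge0$ if and only if $\gamma\ge\Gamma$, and $Q_\gamma$ is uniformly positive if and only if $\gamma>\Gamma$. If $S=m_dG$ is optimal and $Q_\Gamma(f_n)\to0$, then*
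$$G\,L_1(U-\beta)f_n-L_1(1-\beta U)f_n\to0\quad\text{pointwise in }\mathbb C_+.\tag{4}$$

*Proof.* We have $\|U^{-n}\|\le\alpha^{-n\theta-1}$ and $\beta<\alpha^\theta$, so $U-\beta$ is invertible.

The space $\mathcal H^2\ominus m_n\mathcal H^2$ consists of the Laplace transforms of the functions in $L^2(0,\infty)$ satisfying $g(t+1)=\alpha g(t)$. Hence
$$Vf=\sqrt{1-\alpha^2}\,\frac{L_1f}{1-\alpha e^{-s}}$$
maps $\mathcal K$ unitarily onto it. By (3), $V$ identifies $U$ with the compression of multiplication by $e^{-\theta s}$.

Now $S$ is admissible exactly when $S=m_dG$ with $G\in\mathcal H^\infty$ and $1-m_dG\in m_n\mathcal H^\infty$. This means that the compression of $G$ is $(1-\beta U)(U-\beta)^{-1}$. By Sarason (1967), an operator commuting with all compressed multipliers is the compression of an $\mathcal H^\infty$ function of the same norm. This gives the formula for $\Gamma$.

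Finally, $V(1-\beta U)f$ is the orthogonal projection of $GV(U-\beta)f$. For optimal $G$, it follows that
$$\|GV(U-\beta)f-V(1-\beta U)f\|^2\le Q_\Gamma(f),$$
which implies (4). $\square$

### 2.2 The Circle Map

Put $a=\alpha^{-2}$. For $\gamma\ge1/\alpha$, define
$$\kappa=\frac1{\gamma^2-1},\qquad v(x)=\beta^2+(1-\beta^2)\kappa(x-1),\qquad B(x)=1+\frac{x-1}{v(x)}.$$
Comparing coefficients shows that, whenever $v(x)\ne0$,
$$E(\xi,\eta)=\frac{|v(x)\xi-\beta\eta|^2}{\kappa\,v(x)}+(1-\beta^2)\big(B(x)|\eta|^2-x|\xi|^2\big).\tag{5}$$

Since $B'=\beta^2/v^2$, the map $B$ is increasing and strictly concave on $[1,\infty)$. It fixes $1$ and $\gamma^2$. Thus $B(x)/x$ first increases strictly and then decreases strictly. Consequently, there is a unique $c\in[1,\gamma^2/a]$ with
$$B(ac)=aB(c).$$
It depends continuously on $\gamma$, and $1<c<ac<\gamma^2$ when $\gamma>1/\alpha$. We write $\chi=v(ac)/v(c)>1$.

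**Definition 2.1.** Let $\Phi(u)=\log_aB(a^u)$ for $c\le a^u\le ac$, extended by $\Phi(u+1)=\Phi(u)+1$. This is the lift of a circle homeomorphism. Its rotation number is $\rho(\gamma)=\lim_n\Phi^n(u)/n$.

We use the following standard facts (Katok and Hasselblatt, 1995, Ch. 11).

* The rotation number is continuous and monotone in $\Phi$. A strictly increasing family takes each irrational value at most once.
* $\rho>p/q$ if and only if $\Phi^q(u)>u+p$ for all $u$.
* $\rho=p/q$ if and only if $\Phi^q(u)=u+p$ for some $u$. The orbit of such a point, with its integer translates, forms an increasing sequence $(u_i)$ with $u_{i+q}=u_i+1$ and $\Phi(u_i)=u_{i+p}$.

The map $\Phi$ is smooth except for one break per period, and $\log\Phi'$ has bounded variation. Hence Denjoy's theory applies when $\rho$ is irrational (Herman, 1979, Ch. VI; Dzhalilov et al., 2009, Lemma 2.1 and Theorem 2.4). It states that $\Phi$ is topologically conjugate to the rotation by $\rho$. It also states that $|\log(\Phi^{q_n})'|\le\operatorname{Var}\log\Phi'$ along orbits avoiding the break, where $q_n$ are the continued fraction denominators of $\rho$.

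**Lemma 2.2.** *We have*
$$\Phi(u)=\max\{\log_aB(a^{u+i})-i:\ i\in\mathbb Z,\ u+i\ge0\}.\tag{6}$$
*The function $\rho$ is continuous and nondecreasing from $[1/\alpha,\infty)$ onto $[0,\theta_*)$. It takes the value $0$, and each irrational value in this range, only once.*

*Proof.* The interval $[c,ac]$ is a superlevel set of $B(x)/x$, which gives (6). For $x>1$, $B(x)$ increases strictly with $\gamma$, so (6) shows that $\Phi$ does too.

At $\gamma=1/\alpha$ we have $\Phi(0)=0$, and for larger $\gamma$ we have $\Phi(u)>u$ everywhere. Finally, $B(x)/x<\beta^{-2}$ for $x\ge1$, while $B(x)/x\to\beta^{-2}$ uniformly on $[\gamma,a\gamma]$ as $\gamma\to\infty$. By (6), $\rho<\theta_*$ and $\rho\to\theta_*$. $\square$

**Lemma 2.3.** *Let $\rho(\gamma)=\theta$. There is a nondecreasing function $X$ on $\mathbb R$ with $X(t+1)=aX(t)$ and*
$$c\le X(t)<ac,\qquad X(t+\theta)=B(X(t))\qquad(0\le t<1).$$
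*For $\theta=p/q$, it is constant on each cell $[i/q,(i+1)/q)$. For irrational $\theta$, it is continuous and strictly increasing, with $X(0)=c$. Moreover,*
$$Q_\gamma(f)=\int_0^1\frac{\beta^2\alpha^{2k(t)}}{\kappa\,v(X(t))}\,|f(\sigma t)-r(t)f(t)|^2dt,\qquad r(t):=\frac{v(X(t))}{\beta\alpha^{k(t)}}.\tag{7}$$

*Proof.* For $\theta=p/q$, index a periodic orbit so that $a^{u_0},\dots,a^{u_{q-1}}\in[c,ac)$, and put $X(t)=a^{u_{\lfloor qt\rfloor}}$. For irrational $\theta$, put $X=a^H$, where $H$ is the lifted conjugacy with $H(t+\theta)=\Phi(H(t))$ and $H(0)=\log_ac$.

Integrate (5) with $x=X(t)$, $\xi=f(t)$ and $\eta=f(t+\theta)=\alpha^{k(t)}f(\sigma t)$. The last term integrates to zero because $X|f|^2$ has period $1$. $\square$

We also need the following matrices of determinant one:
$$M_\alpha=\begin{bmatrix}\alpha&(\alpha-\alpha^{-1})\kappa\\0&\alpha^{-1}\end{bmatrix},\qquad M_\beta=\begin{bmatrix}\beta^{-1}&0\\\beta^{-1}-\beta&\beta\end{bmatrix},\qquad M[k]=M_\alpha^kM_\beta.$$
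With $\mathbf w(x)=[\kappa(x-1),\,1]^{\mathsf T}$, they satisfy
$$M_\alpha\mathbf w(x)=\alpha^{-1}\mathbf w(\alpha^2x),\qquad M_\beta\mathbf w(x)=\beta^{-1}v(x)\,\mathbf w(B(x)).\tag{8}$$
In particular, $M[k(t)]\,\mathbf w(X(t))=r(t)\,\mathbf w(X(\sigma t))$.

### 2.3 Incommensurate Delays

In this subsection $\theta=\rho(\gamma)$ is irrational. Let $p_n/q_n$ be its convergents, put $\delta_n=|q_n\theta-p_n|$, and take $n$ large. Recall that $1/2<q_n\delta_{n-1}<1$ and $\delta_{n-1}\ge\delta_n+\delta_{n+1}$.

By the three distance theorem, the points $-i\theta$, $0\le i<q_n$, cut the circle into arcs of length $\delta_{n-1}$ or $\delta_{n-1}+\delta_n$. If $J$ is a half-open arc of length $\delta_{n-1}$, the arcs $\sigma^iJ$ are disjoint for $0\le i<q_n$ and cover the circle for $0\le i<2q_n$.

Write $r_i(t)=r(t)r(\sigma t)\cdots r(\sigma^{i-1}t)$.

**Lemma 2.4.** *There is a constant $K\ge1$, independent of $n$, such that:*

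*(i) $K^{-1}\le r_{q_n}\le K$;*

*(ii) $r_i(t)\le Kr_i(t')$ for $i\le q_n$ and $t,t'$ in any arc $J$ as above.*

*Moreover, if $k(\sigma^it)=k(\sigma^{i+q}t)$ for $0\le i<q$, then*
$$r_q(\sigma^qt)+\frac1{r_q(t)}=\operatorname{tr}\big(M[k(\sigma^{q-1}t)]\cdots M[k(t)]\big).\tag{9}$$

*Proof.* From $B'=\beta^2/v^2$ we get $\Phi'(H(t))=r(t)^{-2}X(t)/X(\sigma t)$. So (i) follows from Denjoy's inequality and right continuity.

The function $\log r$ has bounded variation on the circle, and the arcs $\sigma^iJ$, $i<q_n$, are disjoint. This gives (ii).

For (9), apply the Cayley–Hamilton identity for the matrix product to $\mathbf w(X(t))$, and read the second component using (8). $\square$

Define an operator $\Pi$ on measures on the circle by $(\Pi\mu)(\sigma A)=\int_Ar\,d\mu$. On densities it acts by $(\Pi f)(\sigma t)=r(t)f(t)$.

**Lemma 2.5.** *There is exactly one probability measure $\nu$ with $\Pi\nu=\nu$. It has full support and no atoms. It is the weak limit of probability densities $f_n$ with $Q_\gamma(f_n)\to0$.*

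*Proof.* Take $q=q_n$ and $J$ as above, and put
$$g=\sum_{i=0}^{q-1}\Pi^i1_J,\qquad f=\sum_{i=0}^{q-1}\Pi^ig.$$
By Lemma 2.4(ii), $\|g\|_\infty\le2Kq\|g\|_1$. By Lemma 2.4(i),
$$\|f-\Pi f\|_2=\|g-\Pi^qg\|_2\le(1+K)\sqrt{2Kq}\,\|g\|_1.$$
For $i<q$, the function $\Pi^ig$ is obtained from $g$ by applying $\Pi^q$ to its first $i$ summands. Hence $\|f\|_1\ge q\|g\|_1/K$. Thus $f_n=f/\|f\|_1$ satisfies $\|f_n-\Pi f_n\|_2=O(q_n^{-1/2})$, and $Q_\gamma(f_n)\to0$ by (7). Pass to a subsequence with weak limit $\nu$.

Given a point and an integer $N$, choose $N$ distinct large denominators $q_l$. Choose an open arc $A$ around the point so small that the $N$ arcs $\sigma^{q_l}A$ are disjoint. Since $\|f_n-\Pi^{q_l}f_n\|_1\to0$ for fixed $l$,
$$\int_{\sigma^{q_l}A}f_n\ge K^{-1}\int_Af_n-o(1).$$
Summing gives $\nu(A)\le K/N$, so $\nu$ has no atoms. As $r$ has at most two discontinuities, we may pass to the limit and obtain $\Pi\nu=\nu$. The support is invariant under $\sigma$, so it is the whole circle.

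For uniqueness, let $\mu$ be any fixed probability measure. Take $t\in J$ and $Z=\sum_{i<q}r_i(t)$. Disjointness, covering and Lemma 2.4 give
$$\frac1{K(1+K)}\le Z\mu(J)\le K.$$
These arcs can be arbitrarily short and placed anywhere. Hence any two fixed probability measures satisfy $\mu'\le K^2(1+K)\mu$.

Let $\lambda$ be maximal with $\mu\ge\lambda\nu$. If $\lambda<1$, then $(\mu-\lambda\nu)/(1-\lambda)$ is a fixed probability measure, so it dominates a positive multiple of $\nu$. This contradicts maximality. Hence $\mu=\nu$. $\square$

**Lemma 2.6.** *The measure $\nu$ is singular with respect to Lebesgue measure.*

*Proof.* Its absolutely continuous part $g\,dt$ is also fixed by $\Pi$. Suppose this part is nonzero. By ergodicity, $0<g<\infty$ and $g(\sigma t)=r(t)g(t)$ on an invariant set of full measure. We will show that $r_{q_n}$ is then close to $1$ on both sides of one of its jumps.

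Since $\delta_{n-1}\ge\delta_n+\delta_{n+1}$, infinitely many $n$ satisfy $\delta_{n-1}/\delta_n\ge3/2$. All limits below are along these $n$. Put
$$q=q_n,\quad\delta=q_n\theta-p_n,\quad D=r_q,\quad m=\max\{1,\lfloor\delta_{n-1}/(3\delta_n)\rfloor\}.$$
Then $(2m-1)\delta_n\le\frac23\delta_{n-1}$ and $\delta_{n-1}<6m\delta_n$.

Cut the circle into open arcs at the points $-i\theta$, $0\le i<q$. Discard the two arcs adjacent to $0$, one of which contains $-q\theta$. We have
$$D(t)=\beta^{-q}\alpha^{-\lfloor t+q\theta\rfloor}\prod_{i<q}v(X(\sigma^it)).$$
Thus $D$ is increasing on each remaining arc, and it jumps by the factor $1/\chi$ between two adjacent ones. On each remaining arc $A$, the functions $k\circ\sigma^i$, $i<q$, are constant. By (9), there is a constant $\Theta_A>0$ with
$$D(t+\delta)+1/D(t)=\Theta_A\qquad(t,\ t+\delta\in A).\tag{10}$$

Translation is continuous in measure, and $m\delta\to0$. So there are $\varepsilon_n\to0$ such that $g(t+m\delta)/g(t)$ and $g(t+2m\delta)/g(t)$ are within $\varepsilon_n$ of $1$ outside a set of measure at most $\varepsilon_n$.

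Call $A$ *good* if it contains such a point $t$, from the invariant set, with $t+(2m-1)\delta\in A$. The last condition holds on a part of $A$ of length at least $1/(6q)$. Hence at most $6\varepsilon_nq$ of the remaining arcs are not good, and there are two adjacent good arcs for large $n$.

It now suffices to prove that $D\to1$ uniformly on good arcs, since this contradicts $\chi>1$. Let $A$ and $t$ be as above, and let $i_-\le i\le i_+$ be the indices for which $t+i\delta$ lies in the interval $A$. Then $i_-\le0$, $i_+\ge2m-1$ and $i_+-i_-<12m$. By (10), the positive numbers $\xi_i=g(t+i\delta)/g(t)$ satisfy
$$\xi_{i+1}+\xi_{i-1}=\Theta_A\xi_i\qquad(i_-<i\le i_+).$$

Write $\Theta_A=2\cos\omega$, with $\omega$ purely imaginary or in $[0,\pi/2)$. In the real case, positivity of $\xi_0,\dots,\xi_{2m}$ forces $2m\omega<\pi$. Since $\cos m\omega=(\xi_0+\xi_{2m})/(2\xi_m)\to1$, we obtain $m\omega\to0$ in both cases. Therefore $\Theta_A\to2$ and
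$$\xi_{m+i}=\xi_m\cos i\omega+\frac{\xi_{2m}-\xi_0}{2}\,\frac{\sin i\omega}{\sin m\omega}\to1$$
uniformly for $i_-\le m+i\le i_++1$. The last quotient is read as $i/m$ if $\omega=0$.

It follows that $D(t+i\delta)=\xi_{i+1}/\xi_i\to1$ for $i_-\le i\le i_+$. By monotonicity, $D\to1$ on the convex hull of these points. Every other point of $A$ is moved into this hull by a shift $\pm\delta$. So (10) gives $D\to1$ on all of $A$. $\square$

## 3. Main Results

Throughout, the plant (1) satisfies A.1, with $h=1$ and $0<\theta<\theta_*$. The results for $\theta>\theta_*$ follow from (2).

### 3.1 Optimal $\mathcal H^\infty$ Cost

**Theorem 3.1.** *The optimal cost is*
$$\Gamma(\theta)=\min\{\gamma\ge1/\alpha:\ \rho(\gamma)=\theta\}.$$

*Proof.* By Lemma 2.2 the minimum, $\gamma_0$, exists and exceeds $1/\alpha$. By (7) and Lemma 2.1, $\Gamma\le\gamma_0$. It remains to show that $\rho(\gamma)\ge\theta$ whenever $\gamma>\max\{\Gamma,1/\alpha\}$.

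Let $\xi_1,\dots,\xi_N>0$ and $\xi_0=\xi_{N+1}=0$. Choose $J=[0,\varepsilon)$ so short that $k\circ\sigma^n=k_n$ on $J$ for $n\le N$. Define $f\in\mathcal K$ by
$$f=\Big(\sum_{n=1}^N\xi_n^2\,1_{\sigma^nJ}\Big)^{1/2}\quad\text{on }[0,1).$$
The cross term of $E$ has the negative coefficient $-2\beta(\gamma^2-1)$. Hence the Cauchy–Schwarz inequality gives, even if the arcs overlap,
$$0<Q_\gamma(f)\le\varepsilon\sum_{n=0}^NE(\xi_n,\alpha^{k_n}\xi_{n+1}).\tag{11}$$

Define
$$x_1=\alpha^{2k_0}\frac{\gamma^2-\beta^2}{1-\beta^2},\qquad x_{n+1}=\alpha^{2k_n}B(x_n).$$
We claim that $v(x_n)>0$ for all $n$. Suppose this holds for $n<N$. Take $\xi_1=1$ and $\beta\alpha^{k_n}\xi_{n+1}=v(x_n)\xi_n$ for $1\le n<N$. By (5), the sum in (11) telescopes to
$$\big((1-\beta^2)x_N+\gamma^2\beta^2-1\big)\xi_N^2=v(x_N)\xi_N^2/\kappa.$$
So $v(x_N)>0$, proving the claim.

Next, $x_n\ge1$ for all $n$. Indeed, $x_n<1$ implies $0<v(x_n)<\beta^2$ and
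$$x_{n+1}-1\le\alpha^{2k_n}\beta^{-2}(x_n-1)<0.$$
The $k_n$ have mean $\theta$, and $\alpha^\theta>\beta$. Iteration would therefore give $x_n\to-\infty$, contradicting $v(x_n)>0$.

Now (6) gives $\log_ax_{n+1}\le\Phi(\log_ax_n)-k_n$. Hence
$$0\le\log_ax_{n+1}\le\Phi^n(\log_ax_1)-(k_1+\dots+k_n).$$
Dividing by $n$ yields $\rho(\gamma)\ge\theta$. $\square$

### 3.2 Dependence on the Delays

By Theorem 3.1, $\Gamma$ is strictly increasing and left continuous, and
$$\rho^{-1}(\theta)=[\Gamma(\theta),\Gamma(\theta+)].$$
For rational $\theta$, both endpoints can be found from one trace. With the $k_n$ belonging to $\theta=p/q$, define
$$\Delta_{p/q}(\kappa)=\operatorname{tr}\big(M[k_{q-1}]\cdots M[k_0]\big),\qquad d=(\alpha^{-1}-\alpha)(\beta^{-1}-\beta).$$
The function $\Delta_{p/q}$ is a polynomial in $\kappa$. Let $\kappa_-$ and $\kappa_+$ be the values of $\kappa$ at $\gamma=\Gamma(p/q)$ and $\gamma=\Gamma(p/q+)$, respectively.

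**Lemma 3.1.** *All roots of $\Delta_{p/q}-2$ are real, and the smallest is $\kappa_-$. On $[0,\kappa_-)$, this polynomial is positive, decreasing and convex. The number $\kappa_+$ is the unique solution in $(0,\kappa_-)$ of*
$$\Delta_{p/q}(\kappa)^2=4+d^2\kappa(1+\kappa).\tag{12}$$

*Proof.* The form $Q_\Gamma$ is an integral, over $t\in[0,1/q)$, of one fixed form in the $q$ values $f(t+i/q)$. It is nonnegative but not uniformly positive. So it has a nonzero null vector $f$ that is constant on each cell. By (7), $f(\sigma t)=r(t)f(t)$. Hence $f$ can be taken positive, and the product of $r$ over a period is $1$. By (8), $\Delta_{p/q}(\kappa_-)=2$.

Conversely, let $\Delta_{p/q}(\kappa)=2$ with $\kappa\in\mathbb C$. The recursion $[y_{n+1},\xi_{n+1}]^{\mathsf T}=M[k_n][y_n,\xi_n]^{\mathsf T}$ then has a nonzero $q$-periodic solution. With $\eta_n=\alpha^{k_n}\xi_{n+1}$, it reads
$$\eta_n-\beta\xi_n=(1-\beta^2)y_n/\beta,\qquad y_{n+1}+\kappa\xi_{n+1}=\alpha^{k_n}(y_n/\beta+\kappa\eta_n).$$
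In particular, $\xi\not\equiv0$. The increment of $(y_n+\kappa\xi_n)\bar\xi_n$ is
$$\frac{|\eta_n-\beta\xi_n|^2}{1-\beta^2}+\kappa\big(|\eta_n|^2-|\xi_n|^2\big).$$
Sum over a period, and put $f=\xi_n$ on $\sigma^n[0,1/q)$. We obtain
$$\|(U-\beta)f\|^2=\kappa(1-\beta^2)\big(\|f\|^2-\|Uf\|^2\big).$$
The left side is positive and $U$ is a contraction, so $\kappa>0$. The identity then says that $Q_\gamma(f)=0$ for the corresponding $\gamma$, and hence $\kappa\ge\kappa_-$.

Since $\Delta_{p/q}(0)=\alpha^p\beta^{-q}+\alpha^{-p}\beta^q>2$, the polynomial $\Delta_{p/q}-2$ is a positive multiple of $\prod_i(\kappa_i-\kappa)$, with all $\kappa_i\ge\kappa_-$. This proves the first two assertions.

Now take $\gamma=\Gamma(p/q+)$. By continuity from larger $\gamma$, we have $\Phi^q(u)\ge u+p$, with equality at some $u$. Suppose the orbit of $u$ avoids the break. In the variable $x=a^u$, the map $\Phi^q-p$ is then locally a composition of increasing, strictly concave maps. Such a map cannot touch the diagonal from above. So the break is periodic.

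Enumerate its orbit increasingly in the variable $x$, with $x_0=c$ and $x_q=ac$. Then $B(x_i)=x_{i+p}$ for $0\le i\le q$. Under the successive maps $\alpha^{2k_n}B$, the point $x_0$ visits each of $x_0,\dots,x_{q-1}$ and returns. Likewise, $x_1$ visits each of $x_1,\dots,x_q$ and returns.

By (8), $\mathbf w(x_0)$ and $\mathbf w(x_1)$ are eigenvectors of the matrix product. Their eigenvalues are positive and have ratio $\chi$. Thus $\Delta_{p/q}(\kappa_+)^2=2+\chi+\chi^{-1}$.

Also by (8), $M_\alpha M_\beta\mathbf w(ac)=\chi M_\beta M_\alpha\mathbf w(ac)$. Therefore
$$\chi+\chi^{-1}=\operatorname{tr}\big((M_\beta M_\alpha)^{-1}M_\alpha M_\beta\big)=2-\det(M_\alpha M_\beta-M_\beta M_\alpha)=2+d^2\kappa(1+\kappa).$$
This proves (12) at $\kappa_+$, and hence $\kappa_+<\kappa_-$. The solution is unique because the left side of (12) decreases and the right side increases. $\square$

**Theorem 3.2.** *On $(0,\theta_*)$, the cost $\Gamma$ is strictly increasing and left continuous. It is continuous at every irrational point and jumps at every rational point. Moreover,*
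$$\Gamma(\theta)=\frac1\alpha+\sum_{0<p/q<\theta}\big(\Gamma(p/q+)-\Gamma(p/q)\big).\tag{13}$$

*Proof.* In view of Lemmas 2.2 and 3.1, only (13) remains. It suffices to show that the set $\mathcal N$ of values of $\kappa$ with irrational rotation number has measure zero.

Let $\kappa_0\in\mathcal N$ have rotation number $\theta$, and let $p/q=p_n/q_n<\theta$ run through its lower convergents. For large $n$, we have $\delta_n<1/q$, and none of the points $-i\theta$, $0\le i\le q$, lies in $(0,\delta_n]$. Therefore
$$\lfloor\delta_n+i\theta\rfloor=\lfloor i\theta\rfloor=\lfloor ip/q\rfloor\qquad(0\le i\le q).$$
So (9) applies at $t=0$ and gives $\Delta_{p/q}(\kappa_0)\le2K$.

We have $\kappa_0<\kappa_+<\kappa_-$. Convexity and (12) yield
$$\frac{\kappa_--\kappa_+}{\kappa_--\kappa_0}\ge\frac{\Delta_{p/q}(\kappa_+)-2}{\Delta_{p/q}(\kappa_0)-2}\ge\frac{\sqrt{4+d^2\kappa_0}-2}{2K}>0.$$
The interval $[\kappa_+,\kappa_-]$ misses $\mathcal N$, and $\kappa_-\to\kappa_0$. Thus $\kappa_0$ is not a density point of $\mathcal N$. By the Lebesgue density theorem, $\mathcal N$ is null. $\square$

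### 3.3 Structure of the Optimal Controller

Take $\gamma=\Gamma(\theta)$, and let $X$ be as in Lemma 2.3. For irrational $\theta$, let $\nu$ be the measure of Lemma 2.5. For $\theta=p/q$, take the positive null vector from the proof of Lemma 3.1, and obtain $\nu$ by concentrating its mass on each cell at the midpoint.

In both cases, extend $\nu$ to $\mathbb R$ by $\nu(A+1)=\alpha\nu(A)$. Then
$$\beta\,d\nu(t+\theta)=v(X(t))\,d\nu(t)\qquad(0\le t<1).\tag{14}$$

**Theorem 3.3.** *The optimal controller is unique and equals $C_{opt}=-\mathcal F_1/\mathcal F_2$, where*
$$\mathcal F_1(s)=\int_0^\theta e^{-s(\theta-t)}d\nu(t),\qquad\mathcal F_2(s)=\int_0^1e^{-s(1-t)}\,\frac{\Gamma^2-X(t)}{\Gamma^2-1}\,d\nu(t).$$
*The impulse responses of these FIR filters are positive measures. For $\theta=p/q$, they consist of $p$ and $q$ impulses, respectively. For irrational $\theta$, they are singular continuous, with supports $[0,\theta]$ and $[0,1]$.*

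*Proof.* The operators $U$ and $L_\ell$, and the identity (3), extend to measures with no atoms at the endpoints of integration. If $S=m_dG$ is optimal, then
$$G\,L_1(U-\beta)\nu=L_1(1-\beta U)\nu.\tag{15}$$
For irrational $\theta$, this follows from (4) and Lemma 2.5. For $\theta=p/q$, apply (4) to the null vector and cancel the common factor $(2q/s)\sinh(s/2q)$.

By (14), the right side of (15) is $(1-\beta^2)\mathcal F_2$. By (3),
$$(1-\beta^2)\mathcal F_2=(1-\beta e^{-\theta s})L_1\nu+\beta R\mathcal F_1,\qquad L_1(U-\beta)\nu=TL_1\nu-R\mathcal F_1.$$
Eliminating $L_1\nu$ gives
$$(1-\beta e^{-\theta s})\,L_1(U-\beta)\nu=(1-\beta^2)(T\mathcal F_2-R\mathcal F_1).$$
So (15) becomes $S\,(T\mathcal F_2-R\mathcal F_1)=T\mathcal F_2$.

Since $X<ac<\Gamma^2$ on $[0,1)$, we have $\mathcal F_2\not\equiv0$. Hence $S$ is determined, and its controller is $-\mathcal F_1/\mathcal F_2$. The remaining assertions follow from the definition of $\nu$ and Lemmas 2.5 and 2.6. $\square$

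The next result shows that the singular filters cannot be replaced by lumped and distributed delays.

**Corollary 3.1.** *Let $\theta$ be irrational. Let each of $\mu_1,\mu_2$ be a sum of finitely many impulses on $[0,\infty)$ and a function with an absolutely convergent Laplace transform. Assume that at least one impulse is present. Then $C_{opt}\ne\hat\mu_1/\hat\mu_2$. In particular, $C_{opt}$ is not a ratio of quasi-polynomials, whatever their real delays.*

*Proof.* Let $\phi_1,\phi_2$ be the impulse responses of $\mathcal F_1,\mathcal F_2$, and let $\mu_i'$ be the impulsive part of $\mu_i$. Equality would give $\phi_1*\mu_2+\phi_2*\mu_1=0$. Taking singular parts,
$$\phi_1*\mu_2'+\phi_2*\mu_1'=0.$$
Both $\phi_i$ charge every interval $[0,\varepsilon)$. Hence both $\mu_i'$ are nonzero and start at the same time. It follows that $\phi_1$ is a constant multiple of $\phi_2$ near $0$.

On the other hand, (14) gives, for small $t>0$,
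$$\frac{d\phi_1}{d\phi_2}(t)=\frac{1-\beta^2}{\alpha\beta}\cdot\frac{v(X(1-t))}{1-v(X(1-t))}.$$
This function is strictly monotone and $\phi_2$ has full support, which is a contradiction.

A ratio of quasi-polynomials takes the stated form once its delays are shifted to be nonnegative and both terms are divided by $(s+1)^N$, where $N$ is the largest degree present. $\square$

### 3.4 Constant Weights and Other II Plants

The first corollary uses the conformal mapping argument of Khargonekar and Tannenbaum (1985).

**Corollary 3.2.** *Let $W_1,W_2$ be real constants with $W^2:=W_1^2+W_2^2>0$. The minimum $\gamma_{opt}$ of $\|[W_1S,\ W_2(1-S)]^{\mathsf T}\|_\infty$ satisfies*
$$2\gamma_{opt}^2=W^2\Gamma^2+\Gamma\sqrt{W^4\Gamma^2-4W_1^2W_2^2}.$$
*The optimal controller is unique and is a nonzero constant multiple of $C_{opt}$.*

*Proof.* Put $b=W_2^2/W^2$. The cost is at most $\gamma$ exactly when $|S-b|\le\varrho$, where $\gamma^2=W^2(\varrho^2+b(1-b))$. This disc must contain $0$ and $1$ in its interior.

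Comparing hyperbolic distances, a Möbius map fixing $0$ and $1$ takes it onto the disc with center $0$ and radius $\varrho+b(1-b)/\varrho$. This radius increases with $\varrho>\max\{b,1-b\}$, and equating it to $\Gamma$ gives the formula. Such a map multiplies $PC=(1-S)/S$ by a constant. $\square$

**Corollary 3.3.** *Let $\theta$ be irrational. Let $R_i,T_i$ be stable, biproper, real rational functions with $|R_1/R_2|(\infty)=\alpha$ and $|T_1/T_2|(\infty)=\beta$. Every stabilizing controller for*
$$\frac{R_1(s)+R_2(s)e^{-s}}{T_1(s)+T_2(s)e^{-\theta s}}$$
*gives $\|S\|_\infty\ge\Gamma(\theta)$.*

*Proof.* By Kronecker's theorem, there are $\omega_n\to\infty$ such that $e^{-j\omega_n}$ and $e^{-j\theta\omega_n}$ tend to any prescribed signs. Choose the signs so that the numerator and denominator, translated by $j\omega_n$, tend to nonzero multiples of $R$ and $T$.

By Hurwitz's theorem, every zero of $R$ or $T$ is a limit of translated plant zeros or poles, respectively. These are not cancelled, by A.2. Hence a locally uniform subsequential limit of $S(s+j\omega_n)$ is admissible for (1). $\square$

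## 4. Example

Let $\beta<\alpha$ and $\theta=1$. Then $\Delta_1=\alpha/\beta+\beta/\alpha-d\kappa$, and Lemma 3.1 gives
$$\Gamma(1)=\frac{1-\alpha\beta}{\alpha-\beta},\qquad\Gamma(1+)=\frac{1-\alpha^2\beta^2}{\alpha^2-\beta^2}.$$
The optimal controller at $\theta=1$ is the gain $-(1-\beta^2)/(1-\alpha\beta)$.

Take $\alpha=1/2$ and $\beta=1/4$, so that $\theta_*=2$. The traces are
$$\Delta_1=\tfrac52-\tfrac{45}8\kappa,\quad\Delta_{1/2}=\tfrac{17}4\Delta_1-\tfrac52,\quad\Delta_{2/3}=\Delta_1\Delta_{1/2}-\tfrac{17}4,\quad\Delta_{3/5}=\Delta_{1/2}\Delta_{2/3}-\Delta_1.$$
They give the following values.

| $\theta$ | $1/2$ | $3/5$ | $2/3$ | $1$ |
|---|---|---|---|---|
| $\Gamma(\theta)$ | $2.214$ | $2.510$ | $2.621$ | $3.5$ |
| $\Gamma(\theta+)$ | $2.460$ | $2.543$ | $2.748$ | $5.25$ |

The exact values $\Gamma(1/2)=31/14$ and $\Gamma(2/3)=(1+3\sqrt2)/2$ can be checked independently by Nevanlinna–Pick interpolation at one and two points.

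Starting from equal delays, an arbitrarily small increase of $\tau$ raises the best achievable cost by more than 50%. For $\theta=(\sqrt5-1)/2$, the table shows that the cost lies between $2.54$ and $2.63$. By Corollary 3.1, no ratio of quasi-polynomials attains it.

## 5. Concluding Remarks

We have solved the constant weight $\mathcal H^\infty$ problem for the II plants (1) satisfying A.1–A.2. A rotation number takes the place of the finite determinant of the skew Toeplitz theory. The FIR structure persists, but for incommensurate delays the step responses of the FIR blocks are continuous functions whose derivative vanishes almost everywhere.

For II plants with rational coefficients $R_i,T_i$, we have proved only the lower bound of Corollary 3.3. Their exact cost, and the case of frequency dependent weights, are not determined here.
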